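# How Intractable Is Kolmogorov-Robust Facility Location?

Claude

*Autonomous unpublished manuscript*

We study the Kolmogorov distributionally robust optimization (DRO) estimator in reliable facility location. It is the worst-case expected operating cost over all distributions whose cumulative distribution function is within $\epsilon$ of the empirical one. Shen, Xue, and Shen set this estimator aside because their linear program for it is exponentially large, and they build their model on a closed-form relaxation. We ask how intractable the estimator is, and whether a better tractable relaxation exists. For every fixed rational $\epsilon\in(0,1)$, we prove that deciding whether their relaxation is exact is EXPTIME-complete, even with unit demands at equally spaced points on a line. Finding an exactly optimal design is EXPTIME-hard on metric networks. Hence neither task has a polynomial-time algorithm, with no complexity assumption. On the other hand, when demands lie in a known box, the relaxation overestimates by a factor of at most $1/(1-\epsilon+\epsilon^2)\le 1+\epsilon$. For general (nonmetric) transportation costs, this is optimal to first order: for every $\eta\in(0,1)$ and all sufficiently small rational $\epsilon>0$, achieving the factor $1+(1-\eta)\epsilon$ is NP-hard.

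*Key words:* facility location, supply chain disruption, distributionally robust optimization, Kolmogorov metric, computational complexity

## 1. Introduction

A flood or a winter storm can close many facilities at once. A planner who chooses backup locations therefore needs to know how often groups of facilities fail together, and must usually estimate these probabilities from a short history.

The Kolmogorov DRO model of the reliable facility location (RFL) problem guards against errors in exactly these estimates. It lets each joint failure probability differ from its empirical value by up to $\epsilon$. Shen et al. (2025) formulate the resulting worst-case cost as a linear program of exponential size. They then relax it by raising the empirical cumulative distribution function (CDF) by $\epsilon$ and capping it at one, although the result need not be a CDF. Their probabilistic upper bound (PUB) estimator is derived from this *envelope bound*.

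A large formulation does not show that a problem is hard, and many DRO problems become small after dualization. Could an exact reformulation, or a tighter tractable bound, replace the envelope bound? Our results are as follows.

- **Unconditional intractability:** For every fixed rational $\epsilon\in(0,1)$, deciding whether the envelope bound is exact is EXPTIME-complete, even with unit demands on a line (Theorem 2). Finding an exactly optimal design on a metric network is EXPTIME-hard (Theorem 3). These results exclude polynomial-time algorithms even if P = NP.

- **Accuracy of the envelope bound:** For demands in a known box, the envelope bound is within a factor $1/(1-\epsilon+\epsilon^2)$ of the Kolmogorov estimator. This factor is attained whenever $1/\epsilon$ is an integer (Theorem 1).

- **A matching computational limit:** For general transportation costs and $\epsilon\to0$, no polynomial-time estimator improves the leading constant in this relative error, unless P = NP (Theorem 4).

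### 1.1. Related Literature

Bertsimas et al. (2018) obtain tractable models from univariate Kolmogorov–Smirnov tests. Luo and Mehrotra (2020) give reformulations for multivariate Kolmogorov ambiguity sets. The closest work is Shen et al. (2025), to whom the model, the representation (1), and the bound (2) below are due. They observe that the bound need not be exact, and they leave the gap between the PUB and Kolmogorov estimators to future research. They prove no hardness result for evaluating the latter. Lux and Papapantoleon (2019) derive related pointwise bounds for copulas near a reference copula.

Worst-case expectations are NP-hard to evaluate in several Wasserstein models (Hanasusanto and Kuhn 2018, Xie 2020, Rychener et al. 2024). Computing the star discrepancy, which is a multivariate Kolmogorov distance, is also NP-hard (Gnewuch et al. 2009). Such results exclude efficient algorithms only if P ≠ NP. The Kolmogorov program has exponentially many variables and exponentially many constraints, and we show that together they can simulate an exponentially long computation.

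Linear programs can simulate circuits (Dobkin et al. 1979), and succinct descriptions raise complexity exponentially (Papadimitriou and Yannakakis 1986). In particular, succinct zero-sum games are EXPTIME-complete (Feigenbaum et al. 1995), and our Lemma 1 is a restricted version of that fact. The difficulty here is that the constraint matrix of a Kolmogorov ball is fixed by its dimension, so the computation must be written into the sample. Lemmas 2–4 do this.

Our approximation lower bound uses the partition systems of Feige (1998) and the color symmetry exploited by Feige et al. (2002). The constant $1/e$ arises as in the 1-in-$k$ hardness result of Guruswami and Trevisan (2005), and the treatment of long lists is in the spirit of Håstad (2001).

### 1.2. Organization and Notation

Section 2 presents the model and bounds the relaxation gap. Section 3 treats exact computation, Section 4 treats approximation, and Section 5 concludes. The appendix proves all lemmas and theorems.

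**Notation.** Let $\mathbb B=\{0,1\}$ and $a\wedge b=\min\{a,b\}$. We write $\mathbb I\{\cdot\}$ for an indicator and $\delta_D$ for the unit mass at $D$. For a nonnegative measure $G$ on the subsets of a finite set, put
$$G[S]:=G\{D:D\supseteq S\},\qquad G[j]:=G[\{j\}].$$
A list of sets is identified with its counting measure. The network and all observations are given explicitly as part of the input.

## 2. The Kolmogorov Estimator and Its Relaxation

### 2.1. Preliminaries

There are $I$ customers $i\in\mathcal I$ and $J$ candidate facilities $j\in\mathcal J$. Fixed costs $f_j$ and unit transportation costs $d_{ij}$ are nonnegative. The penalty for a unit of lost demand is $d_{i\bar j}\ge\max_j d_{ij}$. A design $\boldsymbol x\in\mathbb B^J$ opens the set $\mathcal X\subseteq\mathcal J$.

The network state is $\boldsymbol\omega=(\boldsymbol\zeta,\boldsymbol\xi)\in\Omega=[\underline{\boldsymbol\zeta},\boldsymbol 0]\times\mathbb B^J$. Here $-\zeta_i$ is the demand of customer $i$, and $\xi_j=0$ means that facility $j$ fails. The operating cost is
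$$\phi(\boldsymbol x,\boldsymbol\omega)=\sum_{i}(-\zeta_i)\min\big(\{d_{i\bar j}\}\cup\{d_{ij}:j\in\mathcal X,\ \xi_j=1\}\big).$$

Let $\widehat P$ be the empirical distribution of $N$ observations. The *Kolmogorov ball* consists of the distributions on $\Omega$ whose CDF is uniformly within $\epsilon$ of the CDF of $\widehat P$. The *Kolmogorov estimator* $\Phi^{\mathrm K}(\boldsymbol x)$ is the supremum of $\mathbb E^P[\phi(\boldsymbol x,\boldsymbol\omega)]$ over this ball. The design problem is
$$\min_{\boldsymbol x\in\mathbb B^J}\ \boldsymbol f^\top\boldsymbol x+\Phi^{\mathrm K}(\boldsymbol x).\tag{KDRO-RFL}$$

Let $\mathcal X_{ir}$ consist of the $r$ open facilities nearest to $i$, with ties broken by index. Let $d_{i(r)}$ be the distance to the $r$th of them. Set $d_{i(0)}=0$, $d_{i(|\mathcal X|+1)}=d_{i\bar j}$, and $\Delta_{ir}=d_{i(r+1)}-d_{i(r)}\ge0$. Telescoping gives Lemma 2 of Shen et al. (2025):
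$$\mathbb E^P[\phi(\boldsymbol x,\boldsymbol\omega)]=\sum_i\sum_{r=0}^{|\mathcal X|}\Delta_{ir}\int_{\underline\zeta_i}^0F_{ir}(t)\,dt,\tag{1}$$
where $F_{ir}(t)=P\{\zeta_i\le t,\ \xi_j=0\text{ for all }j\in\mathcal X_{ir}\}$. Each $F_{ir}(t)$ is a value of the CDF of $P$. Hence $\Phi^{\mathrm K}$ is at most the *envelope bound*, which is their expression (7):
$$\overline\Phi(\boldsymbol x):=\sum_i\sum_{r=0}^{|\mathcal X|}\Delta_{ir}\int_{\underline\zeta_i}^0\Big(\big(\widehat F_{ir}(t)+\epsilon\big)\wedge1\Big)dt.\tag{2}$$

An instance has *unit demands* if $\underline{\boldsymbol\zeta}=-\boldsymbol1$ and every observed demand equals one. In that case, raising all demands to one keeps a distribution in the ball and cannot lower its cost. We may therefore identify a state with its set $D\subseteq\mathcal J$ of failed facilities. Let $w_S$ be the sum of the $\Delta_{ir}$ with $\mathcal X_{ir}=S$. Then
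$$\begin{aligned}\Phi^{\mathrm K}(\boldsymbol x)&=\max_P\Big\{\sum_Sw_SP[S]\ :\ \big|P[S]-\widehat P[S]\big|\le\epsilon\ \text{ for all }S\subseteq\mathcal J\Big\},\\ \overline\Phi(\boldsymbol x)&=\sum_Sw_S\big((\widehat P[S]+\epsilon)\wedge1\big).\end{aligned}\tag{3}$$

### 2.2. Accuracy of the Envelope Bound

Let $\Phi^{\mathrm{SAA}}(\boldsymbol x)$ be the sample average approximation (SAA) of the operating cost. Let $\phi_{\max}=\sum_id_{i\bar j}|\underline\zeta_i|$, which does not depend on the design.

**Theorem 1 (Relaxation Gap).** *The following hold for every design and every $\epsilon\in(0,1)$.*

*(i) We have $(1-\epsilon+\epsilon^2)\,\overline\Phi\le\Phi^{\mathrm K}\le\overline\Phi$. If $1/\epsilon$ is an integer, the first inequality is an equality on some instance.*

*(ii) We have $\overline\Phi\le\Phi^{\mathrm{SAA}}+\epsilon\phi_{\max}\le(1+\epsilon)\Phi^{\mathrm K}$. Hence every optimal SAA design is within a factor $1+\epsilon$ of optimal for (KDRO-RFL).*

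*(iii) With unit demands, $\Phi^{\mathrm K}=\overline\Phi$ if at least a fraction $\epsilon$ of the observations have no failure.*

The largest possible ratio $\overline\Phi/\Phi^{\mathrm K}$ is therefore $4/3$, attained at $\epsilon=1/2$.

The theorem also bounds the PUB estimator when each demand's sample range equals its support. In that case, PUB is obtained from (2) by raising the integrand to one on $[\widehat\zeta_{i,1-\epsilon},0]$, where $\widehat\zeta_{i,1-\epsilon}$ is the empirical quantile in equation (10) of Shen et al. (2025). Thus PUB lies between $\Phi^{\mathrm K}$ and $(1+\epsilon)\Phi^{\mathrm K}+\sum_id_{i\bar j}|\widehat\zeta_{i,1-\epsilon}|$.

## 3. Complexity of Exact Computation

### 3.1. Main Results

Call a network *co-located* if $\mathcal I=\mathcal J$ and $d_{ii}=0<d_{ij}<d_{i\bar j}$ for all $j\ne i$.

**Theorem 2 (Evaluating a Design).** *Fix a rational $\epsilon\in(0,1)$. For unit-demand instances, deciding whether $\Phi^{\mathrm K}(\boldsymbol x)=\overline\Phi(\boldsymbol x)$ is EXPTIME-complete. It remains so for $\boldsymbol x=\boldsymbol1$ on any prescribed family of co-located networks, one of each size $J$, that can be constructed in time polynomial in $J$.*

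One such family is $d_{ij}=|i-j|$ with penalty $J$. Once the size is chosen, the network is fixed and all of the hardness lies in the data.

**Theorem 3 (Finding a Design).** *Fix a rational $\epsilon\in(0,1)$. Finding an optimal solution of (KDRO-RFL) is EXPTIME-hard, even with unit demands, distances in $\{1,2\}$, and penalty $3$.*

The time hierarchy theorem gives P ≠ EXPTIME, so neither problem has a polynomial-time algorithm. Moreover, with zero fixed costs the optimal value of (KDRO-RFL) is $\Phi^{\mathrm K}(\boldsymbol1)$. A mixed-integer linear reformulation that preserves this value and can be constructed in polynomial time would therefore imply NP = EXPTIME. Both theorems concern exact answers; approximation is the subject of Section 4.

### 3.2. Writing a Computation into the Data

A *containment instance* consists of a finite set $V$ and two Boolean circuits $A$ and $B$ that map bit strings to subsets of $V$. It is *feasible* if some random input $Z$ satisfies
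$$\Pr\{B(w)\subseteq A(Z)\}\le1/2\qquad\text{for every input }w\text{ of }B.$$

**Lemma 1 (Containment).** *Deciding the feasibility of a containment instance is EXPTIME-hard.*

A containment instance restricts both the possible outcomes and the sets that are tested, whereas a Kolmogorov ball allows all outcomes and tests all sets. The next lemma moves both restrictions into the right-hand side.

**Lemma 2 (Signed Data).** *From a containment instance, one can compute in polynomial time a set $U$, disjoint index sets $L^+$ and $L^-$, and sets $T_l\subseteq U$ for $l\in L^+\cup L^-$, with the following properties. Put*
$$n^\pm(S)=|\{l\in L^\pm:S\subseteq T_l\}|,\qquad H(S)=2+n^+(S)-n^-(S).$$
*Then $H$ equals $2$ on singletons. The instance is feasible if and only if some measure $Y$ of total mass $4$ on the subsets of $U$ satisfies*
$$Y[S]\le H(S)\ \text{ for all nonempty }S\subseteq U,\ \text{ with equality on singletons.}\tag{4}$$

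The sets indexed by $L^-$ act as observations of negative weight, which a sample cannot contain. We simulate them by limiting the total mass. Say that a list $Q$ of sets is *compressible to mass $M$* if some measure $G$ of total mass $M$ satisfies $G[S]\le Q[S]$ for all nonempty $S$, with equality on singletons.

**Lemma 3 (Removing Negative Observations).** *From the output of Lemma 2, one can compute in polynomial time a list $Q$ of $q$ sets and an integer $M\le q$ such that (4) has a solution of mass $4$ if and only if $Q$ is compressible to mass $M$.*

The proof attaches three new elements to each $T_l$ with $l\in L^-$. Every compression must then use $T_l$ twice, although the list contains it once. The net effect is an observation of weight $-1$.

Next choose $N$ such that $\epsilon N$ is an integer between $q$ and $N-q$. Append to $Q$ exactly $(1-\epsilon)N-M$ singletons, each on a new element, and $\epsilon N-q+M$ empty sets. Call the result a *padded list*. It has $N$ members, and each element occurs in at most $q$ of them. A compression must put mass one on each new singleton and no mass on its proper supersets. So the padded list is compressible to mass $(1-\epsilon)N$ exactly when $Q$ is compressible to mass $M$.

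**Lemma 4 (Compression and Exactness).** *Suppose that the intersections of the $N$ observed failure sets with $W\subseteq\mathcal J$ form a padded list, and that no facility fails in more than $(\epsilon\wedge(1-\epsilon))N$ observations. Let $\mathcal X\supseteq W$ contain a facility outside $W$. The following are equivalent.*

*(a) The padded list is compressible to mass $(1-\epsilon)N$.*

*(b) Some $P$ in the Kolmogorov ball has $P[\mathcal X]=\epsilon$ and $P[j]=\widehat P[j]+\epsilon$ for all $j\in W$.*

*(c) Some $P$ as in (b) also has $P[S]=\epsilon$ for all $S\not\subseteq W$.*

### 3.3. Further Consequences

*Shrinking radii.* The reduction only needs $\epsilon N$ to be an integer in $[q,N-q]$. Theorem 2 therefore also holds for $\epsilon=\lceil\sqrt N\rceil/N$.

*A sharp boundary.* In the instances of Theorem 2, at least a fraction $\epsilon-q/N$ of the observations have no failure, and we may enlarge $N$. So the problem stays EXPTIME-complete when this fraction is within any fixed positive distance of $\epsilon$. Once it reaches $\epsilon$, Theorem 1(iii) gives a closed form.

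*Convex losses.* With $d_{ij}=\mathbb I\{i\ne j\}$ and penalty $1+1/J$, the cost of $\boldsymbol x=\boldsymbol 1$ is $\max\{u,\,2u-J+1\}$, where $u=\sum_j(1-\xi_j)$. Enlarging the support to $[0,1]^J$ does not change its worst-case expectation. To see this, replace each $\xi_j$ by $\mathbb I\{\xi_j>t\}$, using one independent uniform $t\in(0,1)$. The distribution stays in the ball because the data are binary, and the expected loss does not decrease by Jensen's inequality. Thus Kolmogorov worst-case expectations are EXPTIME-hard for a maximum of two affine functions on a cube. For a type-1 Wasserstein ball with the $\ell_1$ norm, the same task is a linear program of polynomial size (Esfahani and Kuhn 2018).

## 4. The Limit of Tractable Surrogates

An algorithm *achieves the factor $\alpha$* if it always returns a number in $[\Phi^{\mathrm K}(\boldsymbol x),\alpha\Phi^{\mathrm K}(\boldsymbol x)]$. By Theorem 1, the envelope bound achieves $1+\epsilon$.

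**Theorem 4 (First-Order Optimality).** *For every $\eta\in(0,1)$ there is an $\epsilon_0>0$ such that, for every fixed rational $\epsilon\in(0,\epsilon_0]$, achieving the factor $1+(1-\eta)\epsilon$ is NP-hard. This holds with unit demands, $\boldsymbol x=\boldsymbol1$, penalty $1$, and transportation costs in $\{0,1\}$ that need not be metric.*

The proof compares two kinds of data. For the first kind, the adversary can do no better than to put mass $\epsilon$ on total failure. For the second, it does better by failing one additional facility at random, because no CDF value is very sensitive to that change. The following lemma shows that the two kinds are hard to tell apart.

**Lemma 5 (Hidden Partition).** *For every $\gamma>0$ there is an $m=6^r$, with $r\ge1$ an integer, such that the following cases are NP-hard to distinguish for a list of $m$-element sets $O\subseteq\mathcal J$.*

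*(P) The set $\mathcal J$ has a partition into $m$ classes, each of which meets every listed set exactly once.*

*(R) For every $S\subseteq\mathcal J$, at most a fraction $(1+\gamma)/e$ of the listed sets satisfy $|O\cap S|=1$.*

## 5. Conclusion

Replacing the Kolmogorov estimator by a surrogate is necessary for polynomial-time evaluation, since no polynomial-time algorithm computes it exactly. For general transportation costs and small radii, the envelope bound has the best worst-case relative error available in polynomial time, to first order, unless P = NP. We have not determined the best factor for metric costs or for a fixed large radius. We also leave open the complexity of computing polynomially many digits of $\Phi^{\mathrm K}$.

## Appendix. Proofs

### A.1. Proof of Theorem 1

The mixture $(1-\epsilon)\widehat P+\epsilon\delta_{(\underline{\boldsymbol\zeta},\boldsymbol0)}$ lies in the ball, so
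$$\Phi^{\mathrm K}\ge(1-\epsilon)\Phi^{\mathrm{SAA}}+\epsilon\phi_{\max}.\tag{5}$$
Where $\widehat F_{ir}(t)=a$, the mixture's integrand in (1) is $a+\epsilon-\epsilon a$.

(i) It suffices to show that $a+\epsilon-\epsilon a\ge(1-\epsilon+\epsilon^2)((a+\epsilon)\wedge1)$ for $a\in[0,1]$. If $a\le1-\epsilon$, this follows from $a\le(1-\epsilon)(a+\epsilon)$. If $a\ge1-\epsilon$, it follows because the left side increases in $a$.

For equality, take $I=J=N=1/\epsilon$, $d_{ij}=\mathbb I\{i\ne j\}$, penalty one, and $\boldsymbol x=\boldsymbol1$. In observation $n$, only facility $n$ operates. The cost is $|D|$, and $\overline\Phi=J$. Every $P$ in the ball has $P[\mathcal J]\le\epsilon$, so $\mathbb E^P|D|\le J-1+\epsilon=(1-\epsilon+\epsilon^2)J$.

(ii) Integrate the inequalities
$$(a+\epsilon)\wedge1\le a+\epsilon\le a+\epsilon+\epsilon^2(1-a)=(1+\epsilon)(a+\epsilon-\epsilon a).$$
The claim about designs follows because $\phi_{\max}$ is constant and fixed costs are nonnegative.

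(iii) Move mass $\epsilon$ from $D=\emptyset$ to $D=\mathcal J$. This raises $\widehat P[S]$ by exactly $\epsilon$ for every nonempty $S$. ∎

### A.2. Proof of Lemma 1

We reduce from the succinct circuit value problem, which is EXPTIME-complete (Papadimitriou 1994, Section 20.1), in the following standard form. A Boolean circuit has gates $0,\dots,2^n-1$, with $n\ge1$. Gate $v$ has a truth table $\tau_v:\mathbb B^2\to\mathbb B$, possibly constant, and $\tau_0\equiv0$. Each $v\ge1$ has predecessors $\pi_1(v),\pi_2(v)<v$. The input is a small circuit that computes $\tau_v,\pi_1(v),\pi_2(v)$ from $v$. The question is whether the last gate $v^*$ has value one.

*Step 1: A packing system.* A *label* is a string $z=(v,\alpha)\in\mathbb B^{n+2}$, where $\alpha\in\mathbb B^2$ proposes the inputs of gate $v$. Define the following sets of labels, called *checks*:
$$\begin{aligned}C_v&=\{(v,\alpha):\alpha\in\mathbb B^2\},\\ C_{v,k,a}&=\{(\pi_k(v),\alpha):\tau_{\pi_k(v)}(\alpha)=a\}\cup\{(v,\alpha):\alpha_k\ne a\},\\ C_*&=C_0\cup\{(v^*,\alpha):\tau_{v^*}(\alpha)=0\}.\end{aligned}$$
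In the second line, $v\ge1$, $k\in\{1,2\}$, and $a\in\mathbb B$. Each check has between one and eight labels. We claim that $v^*$ has value one if and only if some distribution on labels gives every check probability at most $2^{-n}$.

If $v^*$ has value one, choose $v$ uniformly and let $\alpha$ be its true inputs (arbitrary for $v=0$). Every check then has probability exactly $2^{-n}$.

Conversely, the sets $C_v$ partition the labels, so each has probability exactly $2^{-n}$. We show by induction on $v$ that $\tau_v(\alpha)$ is the true value of $v$ whenever $(v,\alpha)$ has positive probability. This is clear for $v=0$. For $v\ge1$, let $a$ be the true value of $\pi_k(v)$. By induction, the first part of $C_{v,k,a}$ has probability $2^{-n}$. The second part is therefore null, so $\alpha_k=a$. This holds for both $k$, which completes the induction. The check $C_*$ now forces $v^*$ to have value one.

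*Step 2: Generating an exponentially small probability.* Let the input of $A$ be $Z=(z,\rho)$, with $\rho\in\{0,\dots,2^{n+1}-1\}$. Put $\rho'=(\rho+1)\bmod2^{n+1}$. For each bit of $\rho$ and of $\rho'$, put two elements in $V$. One lies in $A(Z)$ when that bit is zero, and the other when it is one. Test each of these elements as a singleton.

These tests pass exactly when all the bits are unbiased. In that case $\mathbb E\rho=\mathbb E\rho'$. Since $\rho'-\rho=1-2^{n+1}\mathbb I\{\rho=2^{n+1}-1\}$, the largest value of $\rho$ has probability $2^{-n-1}$. Call $Z$ *live* if $\rho<2^n$, and *idle* if $2^n\le\rho<2^{n+1}-1$. Then
$$\Pr\{\text{live}\}=\tfrac12,\qquad\Pr\{\text{idle}\}=\tfrac12-2^{-n-1}.$$

*Step 3: Checks as containments.* Add to $V$ one element for every 8-tuple $((i_t,a_t))_{t=1}^8$ of label positions $i_t$ and bits $a_t$. It lies in $A(Z)$ exactly when $Z$ is idle, or $Z$ is live and $z_{i_t}=a_t$ for some $t$. For a check $C=\{z^1,\dots,z^8\}$, written with repetitions if necessary, test the set
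$$B_C=\big\{((i_t,z^t_{i_t}))_{t=1}^8\ :\ 1\le i_1,\dots,i_8\le n+2\big\}.$$
For live $Z$, an element of $B_C$ is missing from $A(Z)$ exactly when $z$ differs from each $z^t$ in some position, that is, when $z\notin C$. Hence, when the tests of Step 2 pass,
$$\Pr\{B_C\subseteq A(Z)\}=\tfrac12-2^{-n-1}+\tfrac12\Pr\{z\in C\mid\text{live}\}.$$
This is at most $1/2$ exactly when $\Pr\{z\in C\mid\text{live}\}\le2^{-n}$.

A feasible $Z$ therefore yields a distribution as in Step 1. Conversely, such a distribution and an independent uniform $\rho$ give a feasible $Z$. The set $V$ has polynomial size. Circuits for $A$ and for the map $B$ from test names to tested sets can be built in polynomial time, with unused names repeating a fixed test. ∎

### A.3. Proof of Lemma 2

*Step 1: Describing the circuits by clauses.* Add to $V$ one element for each input bit and each gate of $B$, and four further elements. Put all new elements in every $A(z)$. Put in $B(w)$ the four further elements and the bits and gates that equal one on input $w$. No containment changes, and now $|B(w)|\ge4$.

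Identify sets with truth assignments. By the usual gate-by-gate encoding, the sets $B(w)$ are exactly the satisfying assignments of a 3-CNF formula on $V$. Similarly, there is a 3-CNF formula $\Psi_A$ on variables $V^+\supseteq V$ whose satisfying assignments, restricted to $V$, are exactly the sets $A(z)$.

Add a variable $\theta$, and let $U=\{v^0,v^1:v\in V^+\cup\{\theta\}\}$. The element $v^a$ stands for the statement $v=a$. The following subsets of $U$ are *forbidden*:

- each pair $\{v^0,v^1\}$;
- for each clause of $\Psi_A$, the set consisting of $\theta^1$ and the values that falsify the clause.

They have between two and four elements. The *test sets* are $\{\theta^1\}\cup\{v^1:v\in B(w)\}$, and they have at least five elements. After renaming variables and adding unit clauses, the test sets are exactly the satisfying assignments of a 3-CNF formula on $U$. Let $\nu(S)$ count the clauses of this formula that $S$ violates. Define
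$$H(S)=\begin{cases}2&\text{if }|S|=1,\\0&\text{if }S\text{ is forbidden},\\4&\text{for all other }S\text{ with }|S|\le4,\\1+3\nu(S)&\text{if }|S|\ge5.\end{cases}$$
For $Y$ of mass $4$, condition (4) says exactly that $Y[u]=2$ for all $u\in U$, that $Y[S]=0$ on forbidden sets, and that $Y[S]\le1$ on test sets.

*Step 2: Equivalence.* Suppose $Y$ satisfies (4). Since $Y[v^0]+Y[v^1]=4$ and $Y[\{v^0,v^1\}]=0$, every set of positive mass is a full assignment. The assignments with $\theta=1$ have mass $2$ and satisfy $\Psi_A$. Normalizing this part gives a distribution on the sets $A(z)$ under which each $B(w)$ is contained with probability at most $1/2$.

Conversely, take a feasible $Z$. Extend $A(Z)$ to a satisfying assignment of $\Psi_A$, and set $\theta=1$. Let $Y$ be twice the law of this assignment plus twice the law of its bitwise complement. Then $Y[u]=2$ for all $u$. The complemented assignments have $\theta=0$, so the other conditions hold as well.

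*Step 3: Signed representation.* We write $H-2$ as a sum of polynomially many terms $\pm\mathbb I\{S\subseteq T\}$. Constants use $T=U$.

The violation indicator of a clause is a product of at most three factors of the form $\mathbb I\{u\notin S\}$ or $1-\mathbb I\{u\notin S\}$. It expands into at most eight terms $\pm\mathbb I\{S\subseteq U\setminus R\}$. This represents $1+3\nu$.

The difference $H-(1+3\nu)$ vanishes except on the $O(|U|^4)$ sets $S_0$ of size at most four, where it is a polynomially bounded integer. For each such set, use
$$\mathbb I\{S=S_0\}=\sum_{T\subseteq S_0}(-1)^{|S_0\setminus T|}\,\mathbb I\{S\subseteq T\}.$$
Listing the positive and negative terms with repetitions gives $L^+$ and $L^-$. ∎

### A.4. Proof of Lemma 3

Introduce new elements, called *tags*, arranged in groups. One group is $\{s\}$, and there is a group $\{a_l,b_l,c_l\}$ for each $l\in L^-$. The list $Q$ consists of:

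- two copies each of $\{s\}\cup U$ and $\{s\}$;
- the set $T_l$ for each $l\in L^+$;
- the five sets $\{a_l,b_l,c_l\}\cup T_l$, $\{a_l\}$, $\{a_l\}$, $\{b_l\}$, $\{c_l\}$ for each $l\in L^-$.

Let $M=4+4|L^-|$, which is at most $q$. For nonempty $S\subseteq U$,
$$Q[S]=2+n^+(S)+n^-(S)=H(S)+2n^-(S).\tag{6}$$

Given a measure $Y$ of mass $4$ on the subsets of $U$, define $G_Y$ as follows. Add $s$ to every set of $Y$. Then, for each $l\in L^-$, put mass one on each of
$$\{a_l\}\cup T_l,\qquad\{b_l,c_l\}\cup T_l,\qquad\{a_l,b_l\},\qquad\{a_l,c_l\}.\tag{7}$$
The total mass is $M$, and for nonempty $S\subseteq U$,
$$G_Y[S]=Y[S]+2n^-(S).\tag{8}$$

*Step 1: If $Y$ satisfies (4), then $G_Y$ is a compression.* Consider a nonempty set $R\cup S$, where $R$ consists of tags and $S\subseteq U$.

- If $R=\emptyset$, use (6) and (8).
- If $R$ meets two groups, both measures give zero.
- If $R=\{s\}$, both give $4$ when $S=\emptyset$. Otherwise $G_Y[R\cup S]=Y[S]\le2=Q[R\cup S]$.
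- If $R\ne\emptyset$ lies in group $l$ and $S=\emptyset$, both give $3,2,2$ on $a_l,b_l,c_l$ and $1$ on each pair. On the triple, $G_Y$ gives zero.
- If $R\ne\emptyset$ lies in group $l$ and $S\ne\emptyset$, then $G_Y[R\cup S]\le\mathbb I\{S\subseteq T_l\}=Q[R\cup S]$, because the first two sets in (7) have no tag in common.

*Step 2: The tags of any compression are forced.* Let $G$ be a compression of mass $M$. No set of positive mass has tags from two groups, since no member of $Q$ does. The sets containing $s$ have mass $4$. Let $m_l$ be the mass of the sets with a tag from group $l$.

Write $a,b,c$ for the indicators of the three tags of group $l$, and put
$$\psi=3-3a-2b-2c+2ab+2ac+bc.$$
Then $\psi=0$ on the tag patterns $a,ab,ac,bc$, and $\psi=1$ on the patterns $b,c,abc$. Integrate $\psi$ over the sets of group $l$. The singleton equalities and the pair inequalities give
$$0\le\int\psi\,dG\le3m_l-9-4-4+2+2+1=3m_l-12.$$
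Thus $m_l\ge4$. Since $M=4+4|L^-|$, every $m_l$ equals $4$, and untagged sets have no mass. Both inequalities above are then equalities. So only the patterns $a,ab,ac,bc$ occur, and the three pair constraints are tight. Each of the four patterns therefore has mass one.

*Step 3: The elements of $U$ are forced.* Fix $u\in U$, and bound the mass of the sets containing $u$ in each group.

- Group $\{s\}$ contributes at most $Q[\{s,u\}]=2$.
- If $u\notin T_l$, group $l$ contributes nothing, since no member of $Q$ contains both $u$ and a tag of that group.
- If $u\in T_l$, the patterns containing $a$ contribute at most $Q[\{a_l,u\}]=1$ in total. The pattern $bc$ contributes at most its mass, which is one.

These bounds add up to $2+2n^-(\{u\})=Q[u]=G[u]$, so all of them are attained.

For $u\in T_l$, it follows that $u$ lies in every set of pattern $bc$. These sets exhaust the capacities $Q[\{b_l,u\}]=Q[\{c_l,u\}]=1$. Hence $u$ lies in no set of pattern $ab$ or $ac$, and so it lies in every set of pattern $a$.

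Group $l$ is therefore exactly (7), and $G=G_Y$ for some $Y$ of mass $4$. By (6) and (8), this $Y$ satisfies (4). ∎

### A.5. Proof of Lemma 4

Assume (a), and let $G$ be a compression on the subsets of $W$. Put $P=\epsilon\delta_{\mathcal J}+G/N$. For nonempty $S$,
$$\widehat P[S]\le\epsilon\le P[S]\le\widehat P[S]+\epsilon.$$
So $P$ lies in the ball, and it satisfies (c). Clearly (c) implies (b).

Assume (b). For $T\subseteq W$, let $G$ give $T$ the mass $N\cdot P\{D\cap W=T,\ D\not\supseteq\mathcal X\}$. The total mass is $(1-\epsilon)N$. Since $W\subseteq\mathcal X$, every nonempty $S\subseteq W$ has
$$G[S]=N(P[S]-\epsilon)\le N\widehat P[S],$$
with equality on singletons. This is (a). ∎

### A.6. Proof of Theorem 2

The linear program (3) has exponential size, so the problem is in EXPTIME.

For hardness, Lemmas 1–3 turn an input to any EXPTIME language into a padded list on a ground set $W$, in polynomial time. The list is compressible to mass $(1-\epsilon)N$ exactly when the input is accepted.

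Take the prescribed network with $J=3|W|$, and let $g(i)$ be the nearest facility to $i$ other than $i$. Consider the graph with edges $\{i,g(i)\}$. Every induced subgraph has no more edges than vertices, and hence has a vertex of degree at most two. Repeatedly selecting such a vertex and deleting it with its neighbors gives an independent set of size at least $J/3$. Identify $W$ with a subset of this independent set. Use the padded list as the observed failure sets, so that facilities outside $W$ never fail.

Let $\boldsymbol x=\boldsymbol1$. In (3), we have $w_\emptyset=0$, while all singletons and $\mathcal J$ have positive weight. Every set of positive weight other than a singleton contains a pair $\{i,g(i)\}$, so it is not contained in $W$. Also, $\widehat P[S]=0$ for $S\not\subseteq W$, and $\widehat P[j]+\epsilon\le1$ for all $j$.

The maximum in (3) is attained. So $\Phi^{\mathrm K}=\overline\Phi$ exactly when some $P$ in the ball has $P[S]=\widehat P[S]+\epsilon$ on all sets of positive weight. This property implies condition (b) of Lemma 4 and is implied by condition (c). It is therefore equivalent to compressibility. ∎

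### A.7. Proof of Theorem 3

EXPTIME is closed under complement. From an input to any EXPTIME language, we can thus construct padded lists $Q_1,Q_2$ of the same length $N$, on disjoint sets $W_1,W_2$, such that exactly one is compressible to mass $(1-\epsilon)N$. It is $Q_1$ precisely when the input is accepted. Let observation $n$ be the union of their $n$th members. Put $m=|W_1|+|W_2|$ and $c_k=\sum_{j\in W_k}\widehat P[j]$, so that $c_1+c_2\le m$.

The facilities are $W_1\cup W_2\cup\{o_1,o_2\}$, where $o_1$ and $o_2$ never fail in the data. Each $i\in W_k$ is also a customer, at distance zero from facilities $i$ and $o_k$. There are $h=\lceil(m+2)/(1-\epsilon)\rceil$ further customers, at distance zero from $o_1$ and $o_2$. All other distances are one, and the penalty is two. Fixed costs are zero except for
$$f_{o_1}=m+1-c_2,\qquad f_{o_2}=m+1-c_1.$$

Let $z=m+1+2\epsilon I$. By (5), a design that opens both $o_1$ and $o_2$ costs at least $m+2+2\epsilon I>z$. A design that opens neither costs at least $(1-\epsilon)h+2\epsilon I>z$.

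Among the designs that open $o_2$ but not $o_1$, the design $\mathcal X=\mathcal J\setminus\{o_1\}$ is cheapest, because opening a free facility cannot raise the cost. For this design, each customer contributes weight one to $\mathcal X$ and weight one to its set of open facilities at distance zero. That set is $\{i\}$ for $i\in W_1$, and it contains $o_2$ for every other customer. Thus $\overline\Phi=c_1+2\epsilon I$.

By Lemma 4 with $W=W_1$, this design costs exactly $z$ if $Q_1$ is compressible, and strictly less otherwise. The symmetric statement holds for $\mathcal J\setminus\{o_2\}$ and $Q_2$. Hence every optimal design opens $o_1$ if the input is accepted, and none does otherwise.

Finally, add one to all distances and to the penalty. This adds $I$ to the cost of every design and gives the stated parameters. ∎

### A.8. Proof of Lemma 5

We use three published results.

- For some $\kappa>0$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a fraction $\kappa$ of the edges monochromatic (Feige et al. 2002).
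- If a two-prover one-round game has value at most $1-\delta$, its $r$-fold parallel repetition has value at most $2^{-c_0r}$. Here $c_0>0$ depends only on $\delta$ and the sizes of the answer sets (Raz 1998).
- If $g$ is a function of $r$ independent variables, and changing one variable changes $g$ by at most one, then $\Pr\{g\le\mathbb Eg-t\}\le e^{-2t^2/r}$ for $t>0$ (McDiarmid 1989).

*Construction.* Let $(V,E)$ be a 5-regular graph, and let $k$ and $r$ be constants chosen below. Let $\mathcal J$ consist of the pairs $(\boldsymbol e,\lambda)$, where $\boldsymbol e\in E^r$ and $\lambda$ assigns, separately in each coordinate, two distinct colors from $\{1,2,3\}$ to the ends of that edge. If $\boldsymbol v$ selects one end of each edge, write $\lambda(\boldsymbol v)\in\{1,2,3\}^r$ for the selected colors.

Choose $\boldsymbol v\in V^r$ uniformly. Independently choose $k$ uniform edge tuples $\boldsymbol e_1,\dots,\boldsymbol e_k$ incident to $\boldsymbol v$ coordinate by coordinate, and a uniform map $\chi:\{1,2,3\}^r\to\{1,\dots,k\}$. Set
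$$O=\bigcup_{c\in\{1,2,3\}^r}O_c,\qquad O_c=\{(\boldsymbol e_{\chi(c)},\lambda):\lambda(\boldsymbol v)=c\}.$$
The blocks $O_c$ are disjoint and have $2^r$ elements each, so $|O|=6^r=m$. List $O$ once for each of the polynomially many, equally likely choices.

*A colorable graph gives (P).* Fix a proper coloring. For each $r$-tuple $\sigma$ of permutations of the colors, form the class of pairs $(\boldsymbol e,\lambda)$ in which coordinate $i$ of $\lambda$ is the fixed coloring permuted by $\sigma_i$. Exactly one permutation maps one ordered pair of distinct colors to another, so these $6^r$ classes partition $\mathcal J$. The class of $\sigma$ assigns a single color tuple $c$ to $\boldsymbol v$. It meets $O_c$ once and misses the other blocks.

*A graph far from colorable gives (R).* Consider the following game. One prover receives a random edge and gives its ends distinct colors. The other receives a random end of that edge and colors it. They win if they agree. The second prover's strategy is a coloring, so the value is at most $1-\kappa/2$. The repeated game therefore has value at most $2^{-c_0r}$. By regularity, each pair $(\boldsymbol e_t,\boldsymbol v)$ is distributed as its questions.

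Fix $S\subseteq\mathcal J$. Put $L(\boldsymbol e)=\{\lambda:(\boldsymbol e,\lambda)\in S\}$ and $C_t=\{\lambda(\boldsymbol v):\lambda\in L(\boldsymbol e_t)\}$. Let $X$ count the blocks that meet $S$. If $|O\cap S|=1$, then $X=1$.

Given $\boldsymbol v,\boldsymbol e_1,\dots,\boldsymbol e_k$, the variable $X$ is a sum of independent indicators with means $p_c=|\{t:c\in C_t\}|/k$. With $\mu=\sum_cp_c$, the conditional probability that $X=1$ is
$$\sum_cp_c\prod_{c'\ne c}(1-p_{c'})\le\mu\exp\big(-\mu+\max_cp_c\big).$$
If the sets $C_t$ are pairwise disjoint, this is at most $e^{-1+1/k}$. If some $|C_t|\ge4k$, then $\mu\ge4$, and it is at most $4e^{-3}<e^{-1}$.

Put $\Lambda=3^{r^{2/3}}$. In all remaining cases, one of the following events occurs.

1. For some $t\ne t'$, both $L(\boldsymbol e_t)$ and $L(\boldsymbol e_{t'})$ have size at most $\Lambda$, and $C_t\cap C_{t'}\ne\emptyset$.
2. For some $t$, we have $|L(\boldsymbol e_t)|>\Lambda$ and $|C_t|<4k$.

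For the first event, fix $t\ne t'$. Let the edge prover answer with a uniform member of $L(\boldsymbol e)$. Let the vertex prover sample a fresh tuple $\boldsymbol e'$ incident to $\boldsymbol v$, and answer $\lambda(\boldsymbol v)$ for a uniform $\lambda\in L(\boldsymbol e')$. Answers are arbitrary when a list is empty. This strategy wins with probability at least $\Lambda^{-2}$ times the probability of the event for $t,t'$. So the first event has probability at most $k^2\Lambda^22^{-c_0r}$.

For the second event, fix $t$ and condition on an $\boldsymbol e_t$ with $|L(\boldsymbol e_t)|>\Lambda$. The coordinates of $\boldsymbol v$ are then independent uniform ends. Let $g(\boldsymbol v)=\log_3|C_t|$. Changing one end leaves the projection of $C_t$ onto the other coordinates unchanged, so it changes $g$ by at most one.

Each $\lambda$ is determined by its colors on $\boldsymbol v$ and on the tuple $\bar{\boldsymbol v}$ of opposite ends. Hence $g(\boldsymbol v)+g(\bar{\boldsymbol v})>r^{2/3}$, and $\mathbb Eg\ge r^{2/3}/2$. Once $r^{2/3}/4\ge\log_3(4k)$, McDiarmid's inequality and a union bound show that the second event has probability at most $ke^{-r^{1/3}/8}$.

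Altogether,
$$\Pr\{|O\cap S|=1\}\le e^{-1+1/k}+k^2\,9^{r^{2/3}}2^{-c_0r}+ke^{-r^{1/3}/8}.$$
Choosing first $k$ and then $r$ large makes this at most $(1+\gamma)/e$. ∎

### A.9. Proof of Theorem 4

We may assume that $\eta$ is rational. Apply Lemma 5 with $\gamma=\eta/6$, and let $\epsilon_0=\min\{\eta/6,\,1/(em)\}$. For each listed set $O$, create an observation in which exactly the facilities of $O$ operate.

*The customers.* Each customer is a set $C\subseteq\mathcal J$, with repetitions allowed. Its transportation cost is zero to the facilities of $C$ and one to the others, and its penalty is one. We choose the customers so that, for a uniformly random $C$, the events $\{j\in C\}$ are $m$-wise independent with probability $1/m$.

To do so, for each $b\in\{2,3\}$, embed $\mathcal J$ in the smallest field of characteristic $b$ with at least $J$ elements. Fix a subset of that field of density $b^{-r}$, which is possible because $J\ge m=6^r$. Create one customer for each pair of polynomials of degree less than $m$, one over each field. Put $j$ in $C$ when both polynomials map $j$ into the fixed subsets. There are at most $(6J^2)^m$ customers, which is polynomial in $J$.

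A customer pays one if all facilities of $C$ fail, and zero otherwise. If exactly $t\le m$ facilities operate, the cost is therefore $I(1-1/m)^t$. Additional operating facilities cannot raise it. Let $p=(1-1/m)^m$, and note that $p\ge(5/6)^6>1/3$.

*Case (P).* No class fails entirely in any observation. Under any distribution in the ball, the number $u$ of entirely failed classes thus has mean at most $m\epsilon$. At least $m-u$ facilities operate. By convexity, the cost divided by $I$ is at most
$$(1-1/m)^{m-u}\le p+(1-p)\,u/m.$$
Hence $\Phi^{\mathrm K}/I\le p+(1-p)\epsilon$.

*Case (R).* Let $\beta=em\epsilon/(1+\gamma)\le1$. Draw an observation uniformly and, with probability $\beta$, fail one uniformly chosen member of $O$. Call the resulting distribution $P$. A set $S$ becomes entirely failed exactly when its only operating member is the chosen one. So
$$0\le P[S]-\widehat P[S]=\frac\beta m\Pr\{|O\cap S|=1\}\le\epsilon.$$
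Thus $P$ lies in the ball, and
$$\Phi^{\mathrm K}/I\ \ge\ p+\frac\beta m\Big(1-\frac1m\Big)^{m-1}\ \ge\ p+\frac{\epsilon}{1+\gamma}\ \ge\ p+(1-\gamma)\epsilon.$$

The ratio of the two thresholds is
$$\frac{p+(1-\gamma)\epsilon}{p+(1-p)\epsilon}\ \ge\ 1+\epsilon\,\frac{p-\gamma}{p+\epsilon}\ >\ 1+\epsilon\big(1-3(\gamma+\epsilon)\big)\ \ge\ 1+(1-\eta)\epsilon.$$
An algorithm achieving the factor $1+(1-\eta)\epsilon$ would therefore distinguish (P) from (R). ∎
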